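\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\cells}{cells}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\poly}{poly}

\title{Online learning for min-max discrete problems\\ is harder than offline approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ratios $\alpha$ for which a min-max discrete problem has a polynomial time learner with vanishing $\alpha$-regret. Bampis, Christou, Escoffier and Thang showed that $\alpha$ is at least the inapproximability gap of the underlying cardinality problem. In the first part, we generalize their reduction by letting the weights depend on samples of the learner's actions. We use it to construct a monotone problem on $n$ elements that requires $\alpha\ge n^{\Omega(1/(\log\log n)^3)}$, provided that $PLS$ is subexponentially hard or that subexponentially secure signatures exist.

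In the second part, we show that no offline gap accounts for this bound. For the same problem, the best static solution for an arbitrary list of weight vectors can be approximated within $(\log n)^{O(1)}$ in deterministic polynomial time. Thus the conversion of approximation algorithms into learners, which is always possible for linear objectives, fails for min-max objectives by an almost polynomial factor.
\end{abstract}

\section{Introduction}

In online combinatorial optimization, a learner repeatedly picks a feasible solution and only then sees the weights that determine its cost. It has \emph{vanishing $\alpha$-regret} if its total cost is at most $\alpha$ times that of the best fixed solution, up to a sublinear term. For linear costs, the achievable ratios are governed by offline approximation: Kakade, Kalai and Ligett~\cite{KKL} turn every $\alpha$-approximation algorithm into an efficient learner with the same $\alpha$.

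Bampis et al.~\cite{BCET} considered the min-max objective, where a solution pays for its heaviest element. Their main theorem says that if it is $NP$-hard to tell whether the smallest feasible subset of an $n$-element set has size at most $An$ or at least $Bn$, then no efficient learner achieves a ratio below $B/A$, unless $NP=RP$. The reason is that a \emph{sum} of min-max objectives can express cardinality. The hardness therefore comes from an offline problem, the \emph{multi-instance} problem of minimizing such a sum, and it appears already for independent and identically distributed (i.i.d.) weights.

In the other direction, an FPTAS for the multi-instance problem is enough to run Follow the Perturbed Leader~\cite{Dudik,BCET}. What can be done with weaker approximation algorithms for non-linear objectives is left open in~\cite{BCET}, as is the design of learners matching the lower bound. We consider three questions.
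\begin{itemize}
\item $(Q1)$: Can an online min-max problem be much harder than its offline gaps predict?
\item $(Q2)$: Does an approximation algorithm for the multi-instance problem give a learner with a comparable ratio?
\item $(Q3)$: Are i.i.d.\ weights as hard as arbitrary ones?
\end{itemize}

\subsection{The online learning framework}

An instance of a \emph{cardinality problem} $\cP$ consists of a set $U$ of $n$ elements and a description, of length $\poly(n)$, of a family of feasible subsets. The problem is \emph{monotone} if supersets of feasible sets are feasible. Under non-negative rational weights $w$, a set $X$ has loss $f(X,w)=\max_{e\in X}w(e)$, with $f(\emptyset,w)=0$. In \emph{multi-instance min-max-$\cP$}, we are given $w^1,\dots,w^N$ and look for a feasible $X$ minimizing $\sum_i f(X,w^i)$. Taking the $n$ unit vectors gives the objective $|X|$.

In round $t=1,\dots,T$ of \emph{online min-max-$\cP$}, a randomized learner plays a feasible set $X^t$ and then observes $w^t\in[0,1]^U$.

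\begin{definition}
A learner is a \emph{polynomial time vanishing $\alpha$-regret algorithm} if its running time is polynomial in $n$, $T$ and the length of the weights, and if there are a polynomial $p$ and a constant $\zeta>0$ such that, for every fixed sequence of weights,
\[
\sum_{t=1}^T \E f(X^t,w^t)\le \alpha\min_{X\text{ feasible}}\sum_{t=1}^T f(X,w^t)+p(n)T^{1-\zeta}.
\]
\end{definition}

The ratio $\alpha$ may depend on $n$, and the learner may know $T$. Logarithms are in base two, and $\dens(\cdot)$ is the relative size of a set in its ambient space.

\subsection{Our contribution}

We need one of the following two hypotheses to hold for some $\beta\in(0,1)$.
\begin{itemize}
\item $(H1)$: Some problem in the local search class $PLS$~\cite{JPY} has no randomized algorithm running in time $O(2^{\nu^\beta})$ on inputs of length $\nu$.
\item $(H2)$: There is a stateless signature scheme, with security parameter and message length $\nu$, such that no chosen-message forger running in time $O(2^{\nu^\beta})$ succeeds with probability at least $1/16$ for all large $\nu$.
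\end{itemize}
The first is a worst-case hypothesis. The second follows from subexponentially secure one-way functions by the standard constructions~\cite{Rompel,Goldreich}.

\begin{theorem}\label{th:main}
Assume $(H1)$ or $(H2)$. There are a monotone cardinality problem $\cP$ with a polynomial time feasibility test and a constant $c_0>0$ such that:
\begin{enumerate}
\item[(i)] multi-instance min-max-$\cP$ has a deterministic polynomial time approximation algorithm of ratio $\rho=(\log n)^{O(1)}$;
\item[(ii)] online min-max-$\cP$ has no polynomial time vanishing $\alpha$-regret algorithm for $\alpha=n^{c_0/(\log\log n)^3}$, even with weights in $\{0,1\}$.
\end{enumerate}
If the hypothesis is made only against quasi-polynomial time, then for every $\epsilon\in(0,1)$ there is such a problem with $\rho=O(2^{(\log n)^{\epsilon}})$ and $\alpha=2^{(\log n)^{1-\epsilon}}$.
\end{theorem}

In Section~\ref{sec:hard}, we give a general reduction that has the main theorem of~\cite{BCET} as a special case, construct $\cP$, and prove the lower bound. In Section~\ref{sec:offline}, we give the approximation algorithm. Together they answer $(Q1)$ positively and $(Q2)$ negatively. The lower bound applies to all efficient learners, with full access to the instance. The same problem has a learner of ratio $\rho$ for i.i.d.\ weights (Corollary~\ref{cor:iid}), so the answer to $(Q3)$ is also negative.

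Our hypotheses are stronger than $NP\ne RP$, and $\cP$ is designed for the separation. We do not claim new ratios for classical problems such as vertex cover.

\subsection{Further related works}

For linear objectives, efficient learners were obtained from exact oracles in~\cite{KV} and from approximation oracles in~\cite{KKL,Garber,HHLL}. Min-max losses are submodular. Learners for submodular losses are given by Hazan and Kale~\cite{HazanKale} without constraints, and by Jegelka and Bilmes~\cite{JB} in several constrained settings.

The lower bounds closest to that of~\cite{BCET} also sample i.i.d.\ losses from a hard offline instance. This is the case for Daskalakis and Syrgkanis~\cite{DS}. It is also the case for the recent offline--online separation of Pedramfar et al.~\cite{PKQA}, where each single loss is easy to minimize but the average is hard to approximate. Better offline gaps, such as the factor-two $NP$-hardness of vertex cover announced in~\cite{VC}, sharpen the corollaries of~\cite{BCET}. By Corollary~\ref{cor:iid}, i.i.d.\ weights cannot give Theorem~\ref{th:main}(ii).

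The idea of an adversary that stays one step ahead along a long hidden path is known. Hazan and Koren~\cite{HK} use it, through local search, for lower bounds in an oracle model with unstructured losses. Blum~\cite{Blum} uses cryptographic sequences to separate PAC learning from mistake-bounded learning; see also Bun~\cite{Bun}. In these works the family of losses is part of the construction. Here the loss is prescribed, only the constraints can be designed, and the offline algorithm has to handle \emph{all} weight vectors. Most of our proof is devoted to this last requirement.

We use several standard tools. Restarting a learner with fresh coins is the usual way to pass from oblivious to adaptive adversaries~\cite{CBL}. Lemma~\ref{lem:pcp} is a variant of algebraic PCPs with list-decoding soundness~\cite{RS,AS,DH,DHK}, with the vanishing test of~\cite{BS}. Extractors serve as samplers as in~\cite{Zuckerman} and as codes as in~\cite{TZ}. Our linear programs use the Lov\'asz extension with threshold rounding, as in~\cite{IN}.

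\section{Hardness of online learning for min-max problems}\label{sec:hard}

\subsection{General reduction}

A \emph{challenger} for an instance is a randomized procedure that receives a feasible set $Y$ and either \emph{stops} or returns weights $w(Y)\in[0,1]^U$. When it stops, we put $w(Y)=0$. In our applications, it stops when $Y$ reveals the solution of a hard problem.

\begin{definition}
A challenger \emph{certifies an $[A,B]$-gap} if the following hold, where all random sets are independent of its coins.
\begin{enumerate}
\item[(a)] There is a random feasible set $X^*$ such that $\E f(X^*,w(Y))\le A$ for every feasible $Y$.
\item[(b)] If $X$ and $Y$ are i.i.d.\ feasible sets, then $\E f(X,w(Y))\ge B-2\Pr[\text{it stops on }Y]$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:red}
Suppose that online min-max-$\cP$ has a polynomial time vanishing $\alpha$-regret algorithm. Given an instance and a challenger certifying an $[A,B]$-gap with $B-\alpha A\ge\Delta>0$, Algorithm~\ref{alg:red} makes the challenger stop with probability at least $\Delta/4$. Its running time and number of calls are $\poly(n,1/\Delta)$.
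\end{theorem}

\begin{algorithm}[ht]
\caption{Making the challenger stop\label{alg:red}}
Set $T=\lceil(2p(n)/\Delta)^{1/\zeta}\rceil$.\\
\For{$t=1,\dots,T$}{
Run the learner with fresh coins on $w^1,\dots,w^{t-1}$, and let $Y^t$ be its action in round $t$.\\
Call the challenger and set $w^t=w(Y^t)$.
}
\end{algorithm}

\begin{proof}
Let $X^1,\dots,X^T$ be the actions of one more independent copy of the learner on the resulting sequence. The sequence does not depend on the coins of this copy, so its regret bound holds conditionally on the sequence. With (a) and the choice of $T$, we get
\[
\sum_{t}\E f(X^t,w^t)\le \alpha\sum_t\E f(X^*,w^t)+p(n)T^{1-\zeta}\le(\alpha A+\Delta/2)T.
\]
Given $w^1,\dots,w^{t-1}$, the sets $X^t$ and $Y^t$ are i.i.d. By (b), the left-hand side is at least $BT-2\sum_t\delta_t$, where $\delta_t$ is the probability that the challenger stops in round $t$. Hence some $\delta_t$ is at least $\Delta/4$.
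\end{proof}

To recover the main theorem of~\cite{BCET}, let the challenger stop if $|Y|<Bn$ and return a uniformly random unit vector otherwise. A feasible set of size at most $An$ gives (a). If the stopping probability is $\delta$, the expectation in (b) is at least $(1-\delta)^2B\ge B-2\delta$. If all feasible sets have size at least $Bn$, the challenger never stops. So a learner with a constant ratio $\alpha<B/A$ puts the gap problem in $RP$. This challenger uses $Y$ only to decide whether to stop. The one we build next also uses $Y$ to choose the weights.

\subsection{The ladder problem}\label{sec:constr}

\begin{definition}
A \emph{ladder} is a Boolean circuit $\Phi$ of size $s\ge2$ with $\lambda\le s$ inputs, together with an integer $1\le\lambda_0\le\lambda$. Its \emph{rungs} are $0^\lambda$ and the strings accepted by $\Phi$. The \emph{height} $\hgt(\sigma)$ of a rung $\sigma$ consists of its first $\lambda_0$ bits, read as an integer. A \emph{top} rung has height $1^{\lambda_0}$. A \emph{successor} is a possibly randomized procedure that maps every non-top rung to a higher rung.
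\end{definition}

Fix a ladder and an integer $k\ge\log(4s)$. We build an instance in which a solution is attached to a rung and has two parts. The first part, a \emph{guard}, meets the encoding of every higher rung. The second part ties the solution to its rung. It will allow the offline algorithm either to recover the rung of an optimal solution or to replace that rung by a known one.

\paragraph{Encoding the rungs.}
Let $m=\Theta(\log s)$ be as specified in Appendix~\ref{app:pcp}, and put $d=5m$ and $r=9m+3$. Let $\F$ be the field with $q=2^{Crk}$ elements, for a large absolute constant $C$, and let $Z=\F^{3m}$.

A \emph{test} $\omega$ specifies $r$ affine maps $\ell_1,\dots,\ell_r:\F\to Z$, called its lines. A \emph{view} of $\omega$ is a tuple $(\omega,g_1,\dots,g_r)$, where the $g_i$ are univariate polynomials of degree at most $d$. A \emph{list assignment} $\Lambda$ gives each $z\in Z$ a set $\Lambda(z)\subseteq\F$ of size at most $4^k$. It \emph{covers} a view if, for every $i$, we have $g_i(\tau)\in\Lambda(\ell_i(\tau))$ for at least $q/2$ values of $\tau$. The next lemma is proved in Appendix~\ref{app:pcp}.

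\begin{lemma}\label{lem:pcp}
There are a set $\Omega$ of $q^{8m}$ tests and sets $V_\pi(\omega)$ of views of $\omega\in\Omega$, indexed by the non-empty bit strings $\pi$ of length at most $\lambda_0$, with the following properties.
\begin{enumerate}
\item[(a)] For all $i$ and $\tau$, the point $\ell_i(\tau)$ of a uniform test is uniform in $Z$.
\item[(b)] For every rung $\sigma$ and non-empty prefix $\pi$ of $\hgt(\sigma)$, there are polynomials $Q_1,\dots,Q_r$ on $Z$ such that $(\omega,Q_1\circ\ell_1,\dots,Q_r\circ\ell_r)\in V_\pi(\omega)$ for all $\omega$. We call these the \emph{honest views} of $(\sigma,\pi)$.
\item[(c)] Every list assignment $\Lambda$ determines a set $W(\Lambda)$ of rungs such that, if $\pi$ is not a prefix of the height of any of them, then
$\Pr_\omega[\Lambda\text{ covers a view in }V_\pi(\omega)]\le4^{-k}$.
\end{enumerate}
All these objects, including $W(\Lambda)$, are computable deterministically in time $q^{O(m^2)}$.
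\end{lemma}

We also need samplers.

\begin{lemma}\label{lem:samp}
For positive integers $a'\ge2a$ and $\eta\in(0,1/2)$, there is a polynomial time computable map $\Gamma:\{0,1\}^{a'}\times[M]\to\{0,1\}^a$, with $M=(a'/\eta)^{O(1)}$, such that for every $\varphi:\{0,1\}^a\to[0,1]$, fewer than $4^a$ strings $u$ satisfy $\frac1M\sum_b\varphi(\Gamma(u,b))>\E\varphi+\eta$.
\end{lemma}

\begin{proof}
Guruswami, Umans and Vadhan~\cite{GUV} construct an explicit map with seed length $\log M=O(\log(a'/\eta))$ whose $a$-bit output is $\eta$-close to uniform whenever $u$ has min-entropy at least $2a$ and the seed $b$ is uniform. The uniform distribution on $4^a$ exceptional strings would contradict this.
\end{proof}

\paragraph{Elements and cells.}
The set $U$ consists of all ordered pairs of views. Thus
\[
n=q^{16m+2r(d+1)}=2^{\Theta(k\log^3s)},
\]
and the running times in Lemma~\ref{lem:pcp} are polynomial in $n$. The set of \emph{cells} is $G=Z\times\{0,1\}^k$. We identify it with $\F_2^\kappa$, where $\kappa=3m\log q+k$, so that $2^\kappa\le n$.

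Let $\Gamma_0:\F\times[M_0]\to\{0,1\}^k$ be the map of Lemma~\ref{lem:samp} with error $1/4$. A view \emph{touches} the cells
\[
\bigl(\ell_i(\tau),\ \Gamma_0(g_i(\tau),b)\bigr),\qquad i\in[r],\ \tau\in\F,\ b\in[M_0],
\]
and an element touches the cells of both its views. Let $\cells(S)$ be the set of cells touched by elements of $S\subseteq U$. Let $U(R)$ be the set of elements that touch a cell of $R\subseteq G$. Then
\begin{equation}\label{eq:dual}
U(R)\cap S\ne\emptyset\iff R\cap\cells(S)\ne\emptyset.
\end{equation}

\paragraph{Guards.}
For a height $h$, put $\Up(h)=\{h_1\cdots h_{i-1}1: h_i=0\}$. A height exceeds $h$ exactly when it has a prefix in $\Up(h)$. The \emph{guards of height $h$} are the sets
\[
H(h,\omega,\omega')=\bigcup_{\pi\in\Up(h)}V_\pi(\omega)\times V_\pi(\omega'),\qquad\omega,\omega'\in\Omega.
\]
Guards of the top height are empty.

\paragraph{Feasible sets.}
Put $\eta=1/(192\kappa r)$, and let $\Gamma:\{0,1\}^{\lambda+1+4\kappa}\times[M]\to G$ be the map of Lemma~\ref{lem:samp} with error $\eta$. The numbers $\kappa$, $1/\eta$, $M_0$ and $M$ are all $(sk)^{O(1)}$. For a string $\psi$ of length at most $\lambda$, let $\bar\psi=\psi10\cdots0$ have length $\lambda+1$. For a \emph{mask} $y=(y_1,y_2)\in\{0,1\}^{4\kappa}\times G$, define
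\[
c(\psi,y,b)=\Gamma(\bar\psi y_1,b)+y_2,\qquad b\in[M].
\]
Let $G_j$ be the span of the first $j$ unit vectors of $G$, for each \emph{level} $j=0,\dots,\kappa$.

\begin{definition}\label{def:feas}
A set $R\subseteq G$ \emph{supports} $(j,\sigma,y)$ if
\[
|\{b\in[M]: c(\psi,y,b)+a\in R\}|\ge(1-3j\eta)M
\]
for all $a\in G_j$ and all prefixes $\psi$ of $\sigma$, including the empty prefix and $\sigma$ itself. At level $j=\kappa$, the condition is imposed for the empty prefix only. A \emph{basic solution with rung $\sigma$} is a set
\[
U(R)\cup H(\hgt(\sigma),\omega,\omega'),
\]
where $\sigma$ is a rung and $R$ supports $(j,\sigma,y)$ for some $j$ and $y$. A set is \emph{feasible} if it contains a basic solution.
\end{definition}

The instance is described by the ladder, $k$ and the list of elements. We prove the following in Section~\ref{sec:offline}.

\begin{theorem}\label{th:off}
For any list of non-negative weight vectors on this instance, a deterministic polynomial time algorithm returns a basic solution, together with its rung, whose total loss is at most $(sk)^{O(1)}$ times the optimum.
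\end{theorem}

Run this algorithm on the single vector $\mathbf 1_{U\setminus X}$. Its answer has loss zero exactly when $X$ is feasible, which gives a feasibility test. For feasible $X$, let $\sigma(X)$ be the rung returned. Then $X$ contains a guard of height $\hgt(\sigma(X))$.

\subsection{An almost polynomial lower bound}

Given a successor, we define a challenger as follows. On input $Y$, it stops if $\sigma(Y)$ is a top rung. Otherwise it applies the successor to $\sigma(Y)$ and obtains a rung $\sigma^+$. It returns $\mathbf 1_S$, where $S$ is the union, over the non-empty prefixes $\pi$ of $\hgt(\sigma^+)$, of the sets of all pairs of honest views of $(\sigma^+,\pi)$. Apart from one call to the successor, this takes time $\poly(n)$.

\begin{lemma}\label{lem:gap}
This challenger certifies an $[A,1/2]$-gap, where $A=(\lambda+1)\lambda rMM_0\,2^{-k}=(sk)^{O(1)}2^{-k}$.
\end{lemma}

\begin{proof}
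A top rung $\sigma^*$ exists, since the successor always increases the height. Choose a uniform mask $y$, and let $R$ consist of the cells $c(\psi,y,b)$ for all prefixes $\psi$ of $\sigma^*$ and all $b$. Then $R$ supports $(0,\sigma^*,y)$. The top guards are empty, so $X^*=U(R)$ is feasible.

The views occurring in $S$ are restrictions of at most $\lambda r$ polynomials on $Z$. They therefore touch at most $\lambda rM_0$ cells above each point of $Z$, and $\dens(\cells(S))\le\lambda rM_02^{-k}$. Each of the $(\lambda+1)M$ cells $c(\psi,y,b)$ is uniform in $G$. Condition (a) follows from \eqref{eq:dual} and a union bound.

For i.i.d.\ $X$ and $Y$, we have $\hgt(\sigma(X))\le\hgt(\sigma(Y))$ with probability at least $1/2$. Suppose that this happens and that the challenger does not stop. Then $\hgt(\sigma^+)$ has a prefix $\pi\in\Up(\hgt(\sigma(X)))$. The set $X$ contains some guard $H(\hgt(\sigma(X)),\omega,\omega')$. This guard contains the pair of honest views of $(\sigma^+,\pi)$ for $\omega$ and $\omega'$, so $f(X,\mathbf 1_S)=1$. This proves (b).
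\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first describe a ladder for each hypothesis.

Under $(H1)$, take an instance of length $\nu$ of the hard problem. We may assume that its objective is to be maximized and takes integer values between $1$ and $2^{\lambda_0}-2$. Let $\Phi$ accept $(h,x)$ if $x$ is a solution of value $h$, or if $x$ is a local optimum and $h$ is the top height. The successor sends $0^\lambda$ to the initial solution with its value. On other rungs it makes one improving step, or moves to the top if there is none. It runs in polynomial time, and a top rung contains a local optimum.

Under $(H2)$, let $\lambda_0=\nu$, and let $\Phi$ accept $(h,x)$ if $x$ is a valid signature of $h$ for the given public key. On a rung of height $h$, the successor asks the signing oracle for a signature of $h+1$. Suppose that Algorithm~\ref{alg:red} reaches a top rung within $T<2^\nu-1$ rounds. Then, by that time, some $\sigma(Y^t)$ has a non-zero height that was not signed in an earlier round. Otherwise induction would give $\hgt(\sigma(Y^t))\le t-1$ throughout. Such a rung is a forgery.

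In both cases, pad the circuit to size $s=\nu^a$ for a constant $a$. Put $\gamma=\beta/(2a)$, and let $\cP$ consist of the instances of Section~\ref{sec:constr}, for all ladders, with $k=\lceil s^\gamma+\log(4s)\rceil$. Then $\log n=\Theta(s^\gamma\log^3s)$ and $\log\log n=\Theta(\log s)$. So $(sk)^{O(1)}=(\log n)^{O(1)}$, and Theorem~\ref{th:off} gives (i).

For a small enough constant $c_0$ and large $s$, we have $\alpha\le2^{k/2}\le1/(4A)$. If a learner with this ratio existed, Theorem~\ref{th:red} and Lemma~\ref{lem:gap} would apply with $\Delta=1/4$. We would reach a top rung with probability at least $1/16$ in time
\[
\poly(n)=2^{O(\nu^{\beta/2}\log^3\nu)}.
\]
This contradicts $(H2)$ or, after a constant number of repetitions, $(H1)$.

For the last statement, take $k=\lceil(\log 4s)^{e}\rceil$ with a constant $e>3/\epsilon$. Then $\log n=\Theta((\log s)^{e+3})$, so the reduction runs in quasi-polynomial time. For large $s$ we have $(sk)^{O(1)}\le2^{(\log n)^\epsilon}$ and $2^{(\log n)^{1-\epsilon}}\le2^{k/2}\le1/(4A)$, and the same proof applies.
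\end{proof}

The lower bound needs both the non-linearity of the loss and the freedom to leave the i.i.d.\ setting (see Appendix~\ref{app:iid} for the proof).

\begin{corollary}\label{cor:iid}
The problem of Theorem~\ref{th:main} has a polynomial time learner with vanishing $\rho$-regret in each of the following cases: the weight vectors are i.i.d.\ from an unknown distribution, with the regret averaged over them; or they are arbitrary, but the loss is $\sum_{e\in X}w(e)$.
\end{corollary}

\section{An approximation oracle for the multi-instance problem}\label{sec:offline}

We now prove Theorem~\ref{th:off}. If the positive values of a vector $w$ are $v_1<v_2<\cdots$ and $v_0=0$, then $f(X,w)$ is the sum of $v_i-v_{i-1}$ over those $i$ for which $X$ meets $\{e:w(e)\ge v_i\}$. So the objective can be written as
\[
\cost(X)=\sum_{S\in\cS}\mu_S\,\mathbf 1[X\cap S\ne\emptyset],
\]
for a polynomial-size family $\cS$ of non-empty sets and numbers $\mu_S>0$. We may assume $\cS\neq\emptyset$. For $R\subseteq G$, write $\cost(R)=\cost(U(R))$. This function is monotone and subadditive. For $x\in[0,1]^G$, put
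\[
\lp(x)=\sum_{S\in\cS}\mu_S\max_{c\in\cells(S)}x_c .
\]
An upper bound on $\lp(x)$ can be expressed by linear constraints. By \eqref{eq:dual},
\begin{equation}\label{eq:round}
\lp(\mathbf 1_R)=\cost(R),\qquad \cost(\{c:x_c\ge u\})\le\lp(x)/u\quad\text{for }u>0.
\end{equation}

\subsection{Finding a cheap guard}

We first show that if almost all cells are cheap, then some rung that we can compute has a cheap guard. For $D\subseteq G$ and $z\in Z$, let $D_z=\{u\in\{0,1\}^k:(z,u)\in D\}$. Define
\[
\Lambda_D(z)=\{a\in\F:\Gamma_0(a,b)\in D_z\text{ for all }b\}\quad\text{if }\dens(D_z)\le1/2,
\]
and $\Lambda_D(z)=\emptyset$ otherwise. By Lemma~\ref{lem:samp}, $\Lambda_D$ is a list assignment.

\begin{lemma}\label{lem:guard}
Let $E\subseteq G$ have density at most $1/(64r)$, and suppose that $\cost(\{c\})\le\theta'$ for every $c\notin E$. Let $h$ be a height at least as large as those of all rungs in $W(\Lambda_E)$ and in $W(\Lambda_{E\cup\cells(S)})$, $S\in\cS$. Then some guard of height $h$ has cost at most $68r\theta'$.
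\end{lemma}

\begin{proof}
Put $V(\omega)=\bigcup_{\pi\in\Up(h)}V_\pi(\omega)$. None of the rungs in the statement has a height with a prefix in $\Up(h)$. By Lemma~\ref{lem:pcp}(c), each list assignment $\Lambda$ in the statement satisfies
\begin{equation}\label{eq:cover}
\Pr_\omega[\Lambda\text{ covers a view in }V(\omega)]\le\lambda4^{-k}\le2^{-k}/4.
\end{equation}
Say that $\omega$ \emph{crosses} $Z'\subseteq Z$ if one of its lines has $\ell_i(\tau)\in Z'$ for more than $q/4$ values of $\tau$. By Lemma~\ref{lem:pcp}(a) and Markov's inequality, this has probability at most $4r\dens(Z')$.

The set $Z_E=\{z:\dens(E_z)>1/4\}$ has density at most $1/(16r)$. Call $\omega$ \emph{good} if it does not cross $Z_E$ and $\Lambda_E$ covers no view in $V(\omega)$. A uniform test is good with probability at least $1/2$.

Fix $S\in\cS$, and let $K=\cells(S)\setminus E$ and $\delta_S=\dens(K)$. Call $\omega$ \emph{exposed} if it is good and some view in $V(\omega)$ touches only cells of $\cells(S)$. Let $p_S$ be the probability of this event. We bound $p_S$ in two ways, considering an exposed test and such a view.

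First, let $Z_1=\{z:K_z\ne\emptyset\}$, which has density at most $2^k\delta_S$. If $z=\ell_i(\tau)$ is outside $Z_E\cup Z_1$, then $g_i(\tau)\in\Lambda_E(z)$. Since the test does not cross $Z_E$ and $\Lambda_E$ does not cover the view, the test must cross $Z_1$. Hence
\[
p_S\le4r2^k\delta_S.
\]
Second, let $Z_2=\{z:\dens(K_z)>1/4\}$, which has density at most $4\delta_S$, and let $D=E\cup\cells(S)$. If $z=\ell_i(\tau)$ is outside $Z_E\cup Z_2$, then $\dens(D_z)\le1/2$ and $g_i(\tau)\in\Lambda_D(z)$. So the test crosses $Z_2$ or $\Lambda_D$ covers the view. By \eqref{eq:cover},
\[
p_S\le16r\delta_S+2^{-k}/4.
\]
Multiplying the second bound by $p_S\le 1$ and using the first, we get $p_S^2\le17r\delta_S$.

Now draw $\omega$ and $\omega'$ independently and uniformly among the good tests. If $S$ meets $H(h,\omega,\omega')$, then both tests are exposed, which has probability at most $4p_S^2$. Therefore
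\[
\E\cost(H(h,\omega,\omega'))\le68r\sum_{S}\mu_S\delta_S=\frac{68r}{|G|}\sum_{c\notin E}\cost(\{c\})\le68r\theta'.\qedhere
\]
\end{proof}

\subsection{Decoding or replacing the optimal rung}

When the level, the rung and the mask are known, a cheap supporting set is easy to find.

\begin{lemma}\label{lem:lp}
Given $(j,\sigma,y)$, one can find in polynomial time a set supporting it whose cost is at most $M$ times the minimum.
\end{lemma}

\begin{proof}
Let $M'=\lceil(1-3j\eta)M\rceil\le M$. Each condition of Definition~\ref{def:feas} asks that $R$ contain at least $M'$ entries of a sequence $c_1,\dots,c_M$ of cells. There are at most $(\lambda+1)2^\kappa$ conditions. Minimize $\lp(x)$ over $[0,1]^G$ subject to $\sum_bx_{c_b}\ge M'$ for each of them, and return $R=\{c:x_c\ge1/M\}$. The entries outside $R$ contribute less than $1$ to such a sum, so at least $M'$ entries are in $R$. The cost bound follows from \eqref{eq:round}.
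\end{proof}

There are only polynomially many levels and masks, but there may be too many rungs to enumerate. For $\theta\ge0$ and $j<\kappa$, define
\[
\varphi_{\theta,j}(c)=\max\Bigl\{2^{-j}\sum_{c'\in c+G_j}x_{c'}\ :\ x\in[0,1]^G,\ x=0\text{ outside }c+G_j,\ \lp(x)\le\theta\Bigr\}.
\]
This function takes values in $[0,1]$, is constant on the cosets of $G_j$, and is computable by linear programming. Call $(\theta,j)$ \emph{decodable} if $\E_{c\in G}\,\varphi_{\theta,j}(c)<1-(3j+1)\eta$. Let
\[
E_\theta=\{c\in G:\cost(\{c\})>\theta/\eta\}.
\]

\begin{lemma}\label{lem:decode}
If $(\theta,j)$ is decodable, one can compute in polynomial time a set of rungs that contains every rung $\sigma$ for which some $(j,\sigma,y)$ is supported by a set of cost at most $\theta$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{\theta,j}$ and fix a mask $y$. Call a string $\psi$ of length at most $\lambda$ \emph{promising} if $\frac1M\sum_b\varphi(c(\psi,y,b))\ge1-3j\eta$. This threshold exceeds $\E\varphi+\eta$. By Lemma~\ref{lem:samp}, applied to $\varphi(\cdot+y_2)$, there are fewer than $4^\kappa\le n^2$ promising strings. Explore the binary tree from the empty string, extending only promising strings, and keep the rungs that are reached. Doing this for all masks takes polynomial time.

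Suppose that $R$ supports $(j,\sigma,y)$ and that $\cost(R)\le\theta$. Then $\varphi(c)\ge2^{-j}|R\cap(c+G_j)|$ for all $c$. Averaging the condition of Definition~\ref{def:feas} over $a\in G_j$ shows that every prefix of $\sigma$ is promising. Thus $\sigma$ is reached.
\end{proof}

In the remaining cases, any rung can be supported at a small cost. This is the purpose of the levels.

\begin{lemma}\label{lem:replace}
Suppose that a set $R$ of cost at most $\theta$ supports $(j,\sigma,y)$, where either $j=\kappa$, or $j<\kappa$ and $(\theta,j)$ is not decodable. Then $\dens(E_\theta)\le1/(64r)$. Moreover, for every rung $\sigma'$, some triple $(j',\sigma',y')$ is supported by a set of cost at most $2(\lambda+1)M\theta/\eta$.
\end{lemma}

\begin{proof}
If $j=\kappa$, averaging over $a\in G_\kappa=G$ gives $\dens(R)\ge1-3\kappa\eta=1-1/(64r)$. The set $R$ is disjoint from $E_\theta$, and it supports $(\kappa,\sigma',y)$ for every $\sigma'$.

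Now let $j<\kappa$. For each coset of $G_j$, take an optimal vector in the definition of $\varphi_{\theta,j}$. Let $x\in[0,1]^G$ be the sum of these vectors, and let $R'=\{c:x_c\ge\eta\}$. The average of $x$ is at least $1-(3j+1)\eta$, so
\[
\dens(G\setminus R')\le(3j+2)\eta\le1/(64r).
\]
By \eqref{eq:round}, the part of $R'$ in any one coset of $G_j$ has cost at most $\theta/\eta$. In particular $R'$ is disjoint from $E_\theta$, which gives the first claim.

Fix a prefix $\psi$ of $\sigma'$ and $a\in G$, and apply Lemma~\ref{lem:samp} to the function $c\mapsto\mathbf 1[c+a\notin R']$. There are fewer than $4^\kappa$ strings $y_1$ for which more than $3(j+1)\eta M$ of the cells $c(\psi,(y_1,0),b)+a$, $b\in[M]$, lie outside $R'$. Since $(\lambda+1)2^\kappa4^\kappa\le2^{4\kappa}$, some $y_1$ avoids these exceptions for all $\psi$ and $a$. With $y'=(y_1,0)$, the set $R'$ supports $(j+1,\sigma',y')$.

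The conditions for this triple involve at most $(\lambda+1)M$ cosets of $G_{j+1}$, hence at most $2(\lambda+1)M$ cosets of $G_j$. The part of $R'$ in these cosets is the required set.
\end{proof}

\subsection{The algorithm}

Let $\mu_{\min}=\min_S\mu_S$. Let $\Theta$ consist of $0$ and of the numbers $2^i\mu_{\min}$, $i\ge0$, that are at most $2\sum_S\mu_S$. This set has polynomial size and contains some $\theta$ with $\mathrm{OPT}\le\theta\le2\,\mathrm{OPT}$.

\begin{algorithm}[ht]
\caption{Approximation algorithm for the multi-instance problem\label{alg:off}}
Set $W=\{0^\lambda\}$.\\
\For{$\theta\in\Theta$}{
Add $W(\Lambda_{E_\theta})$ and all sets $W(\Lambda_{E_\theta\cup\cells(S)})$, $S\in\cS$, to $W$.\\
For each decodable $(\theta,j)$, add the rungs of Lemma~\ref{lem:decode} to $W$.
}
\For{each $\sigma\in W$, level $j$ and mask $y$}{
Compute a set $R$ supporting $(j,\sigma,y)$ by Lemma~\ref{lem:lp}.\\
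Find a cheapest guard $H$ of height $\hgt(\sigma)$ by trying all pairs of tests.\\
Record $U(R)\cup H$ together with $\sigma$.
}
\Return{a cheapest recorded solution and its rung.}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:off}]
Algorithm~\ref{alg:off} is deterministic, runs in polynomial time and returns a basic solution. Since $\cost$ is monotone, some optimal solution is basic. Write it as $U(R)\cup H$, where $R$ supports $(j,\sigma,y)$, and take $\theta\in\Theta$ with $\mathrm{OPT}\le\theta\le2\,\mathrm{OPT}$. Both $R$ and $H$ have cost at most $\theta$.

If $j<\kappa$ and $(\theta,j)$ is decodable, then $\sigma\in W$ by Lemma~\ref{lem:decode}. The algorithm then records a solution of cost at most $(M+1)\theta$.

Otherwise Lemma~\ref{lem:replace} applies. Let $\sigma'$ be a highest rung of $W$. By Lemma~\ref{lem:guard} with $E=E_\theta$ and $\theta'=\theta/\eta$, some guard of height $\hgt(\sigma')$ has cost at most $68r\theta/\eta$. By Lemmas~\ref{lem:replace} and~\ref{lem:lp}, the algorithm records a solution with rung $\sigma'$ and cost at most
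\[
\bigl(2(\lambda+1)M^2+68r\bigr)\,\theta/\eta .
\]
In both cases the cost is at most $(sk)^{O(1)}\,\mathrm{OPT}$. This includes the case $\mathrm{OPT}=0$.
\end{proof}

\section{Conclusion}

We have extended the reduction of~\cite{BCET} to adversaries that react to samples of the learner. Under either of our hypotheses, this gives an almost polynomial lower bound for a min-max problem whose multi-instance version has a polylogarithmic approximation. Offline approximability therefore does not determine the best online ratio for min-max objectives, even up to a polynomial in the offline ratio. It remains open whether a constant offline ratio always gives a constant online ratio. Other directions are to make the lower bound polynomial in $n$, and to find a separation for a classical family of constraints, such as paths or matchings.

\appendix
\section{Missing proofs in Section~\ref{sec:hard}}

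\subsection{Proof of Lemma~\ref{lem:pcp}}\label{app:pcp}

Degrees are total degrees. We use the following form of the low-degree test.

\begin{theorem}[{\cite[Theorem 1.5]{HKSS}}]\label{th:ldt}
There is an absolute constant $\tau_0>0$ such that the following holds for every finite field $\F_q$, every dimension $a$ and every degree $d$. Let $F:\F_q^a\to\F_q$, and assign to every line a polynomial of degree at most $d$ on that line. Suppose that these agree with $F$, at a uniform point of a uniform line, with probability at least $\epsilon_1$, where $\epsilon_1>\epsilon_0>(d/q)^{\tau_0}$. Then $F$ agrees with a polynomial of degree at most $d$ on at least an $\epsilon_1-\epsilon_0$ fraction of $\F_q^a$.
\end{theorem}

\paragraph{The tests.}
Let $\Psi$ be a circuit of NAND gates, of size $\poly(s)$, that takes a pair $(\sigma,i)$ as input. If $\sigma$ is a rung and $1\le i\le\lambda_0$, it outputs the prefix of length $i$ of $\hgt(\sigma)$. Otherwise it outputs $\bot$. Outputs are written in a fixed injective encoding. Choose $m=\Theta(\log s)$, depending only on $s$, so that the wires can be named by strings in $\{0,1\}^m$. Unused names are treated as dummy inputs.

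Write $u=(u^1,u^2,u^3)\in(\F^m)^3$, and let $u_1,\dots,u_{3m}$ be its coordinates. We define three multilinear polynomials by their values on Boolean points:
\begin{itemize}
\item $\mathrm{Gate}(u)$ indicates that wire $u^3$ is the output of a gate with inputs $u^1$ and $u^2$;
\item $\mathrm{Out}(u^1)$ indicates the output wires of $\Psi$;
\item $\mathrm{Tag}_\pi(u^1)$ gives the encoding of $\pi$ on the output wires, and is zero on the other wires.
\end{itemize}

A test is a triple $\omega=(u,\xi,v)\in\F^{3m}\times\F^{2m}\times\F^{3m}$. Put $z_i=(u^i,\xi)$ for $i\le3$ and $z_i=u$ for $4\le i\le r$. The lines are $\ell_i(\tau)=(1-\tau)v+\tau z_i$. For each $i$, the points $v$ and $z_i$ are independent and uniform, which gives (a).

For a view of $\omega$, let $a_i=g_i(1)$ for $i\le3$. Name the remaining $9m$ values $g_i(1)$ as $b_{e,j}$, with $e\in[3]$ and $j\in[3m]$. The view belongs to $V_\pi(\omega)$ if $g_1(0)=g_2(0)=g_3(0)$ and
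\begin{equation}\label{eq:test}
\begin{aligned}
a_1(a_1-1)&=\textstyle\sum_j b_{1,j}\,u_j(u_j-1),\\
\mathrm{Gate}(u)\,(a_3-1+a_1a_2)&=\textstyle\sum_j b_{2,j}\,u_j(u_j-1),\\
\mathrm{Out}(u^1)\,a_1-\mathrm{Tag}_\pi(u^1)&=\textstyle\sum_j b_{3,j}\,u_j(u_j-1).
\end{aligned}
\end{equation}

\paragraph{Honest views.}
Let $P$ be the multilinear extension of the wire values of $\Psi$ on $(\sigma,|\pi|)$, with dummy inputs set to zero. Regard it as a polynomial on $Z$ that depends on the first $m$ coordinates, and set $Q_1=Q_2=Q_3=P$. With $a_i=P(u^i)$, the left-hand sides of \eqref{eq:test} are polynomials in $u$ of degree at most $5m=d$ that vanish on $\{0,1\}^{3m}$. Divide each of them successively by the polynomials $u_j(u_j-1)$. The remainder is multilinear and vanishes on the cube, so it is zero. The quotients have degree at most $d$, and we take them as $Q_4,\dots,Q_r$. This proves (b).

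\paragraph{The list of polynomials.}
Put $L=4^k$, $\delta=4^{-k}/(2r)$, $\epsilon=\delta/(16L)$ and $J=4L/\epsilon$. Since $m=O(k)$, each of $d$, $r$, $1/\epsilon$ and $J$ is $2^{O(k)}$. So we can choose the absolute constant $C$ in $q=2^{Crk}$ such that
\begin{equation}\label{eq:param}
(d/q)^{\tau_0}<2\epsilon,\qquad \frac{3md}{q}\le\frac\epsilon2,\qquad \frac{r}{q^{3m}}+\frac{J^2d}{q}+\frac{3dJ^r}{q}\le\frac{4^{-k}}2 .
\end{equation}

Fix $\Lambda$. The \emph{agreement} of a polynomial $Q$ on an affine subspace of $Z$ is the fraction of its points $z$ with $Q(z)\in\Lambda(z)$. On any such subspace, fewer than $J$ polynomials of degree at most $d$ have agreement at least $\epsilon/2$. Indeed, two distinct polynomials coincide on at most a $d/q$ fraction of the points. If there were $J$ of them, inclusion--exclusion would show that the average list size is at least $J\epsilon/2-J^2d/(2q)>L$.

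Let $\cL$ be the set of polynomials of degree at most $d$ with agreement at least $\epsilon$ on $Z$, so that $|\cL|<J$. To compute $\cL$, put $\epsilon_i=\epsilon-(3m-i)d/q\ge\epsilon/2$. For $i=0,\dots,3m$ and every subspace $\F^i\times\{z'\}$, we list the polynomials of degree at most $d$ with agreement at least $\epsilon_i$ on it. For $i=0$, these are the lists of $\Lambda$.

For $i\ge1$, such a polynomial has agreement at least $\epsilon_{i-1}$ on at least $d+1$ of the $q$ slices obtained by fixing coordinate $i$. Otherwise its agreement would be less than $d/q+\epsilon_{i-1}=\epsilon_i$. We therefore find it by trying all choices of $d+1$ slices and of one listed polynomial on each, interpolating, and checking the degree and the agreement. The total time is $q^{O(m)}$.

For each $P\in\cL$, read the values $P(\cdot,0)$ on the input wires of $\Psi$ that carry $\sigma$. If they form a rung, put this rung in $W(\Lambda)$.

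\paragraph{Most lines are explained by the list.}
Call a line of $Z$ \emph{bad} if it carries a polynomial $g$, of degree at most $d$ and agreement at least $1/2$, that is not the restriction of a member of $\cL$. We claim that at most a $\delta$ fraction of the lines are bad.

Suppose not. Assign such a $g$ to every bad line, and zero to the other lines. Let $\Lambda'(z)=\Lambda(z)\setminus\{Q(z):Q\in\cL\}$. On a bad line, $g$ takes its value in $\Lambda'$ on at least a $1/2-Jd/q\ge1/4$ fraction of the points. For $j\in[L]$, let $F_j(z)$ be the $j$-th element of $\Lambda'(z)$ if there is one, and the $(d+1)$-st power of the first coordinate of $z$ otherwise.

Some $F_j$ agrees with the assigned polynomials with probability at least $\delta/(4L)=4\epsilon$. By Theorem~\ref{th:ldt}, it agrees with a polynomial $Q$ of degree at most $d$ on at least a $2\epsilon$ fraction of $Z$. Now $Q$ equals the $(d+1)$-st power of the first coordinate on at most a $(d+1)/q\le\epsilon$ fraction. Hence $Q(z)\in\Lambda'(z)$ on at least an $\epsilon$ fraction. Then $Q\in\cL$, which contradicts the definition of $\Lambda'$.

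\paragraph{Soundness.}
Fix $\pi$ as in (c), and consider the following events for a uniform test.
\begin{enumerate}
\item Some $\ell_i$ is constant or parametrizes a bad line. This has probability at most $r(q^{-3m}+\delta)$.
\item Two distinct members of $\cL$ agree at $v$. This has probability at most $J^2d/q$.
\item For some $P,Q_4,\dots,Q_r\in\cL$, the equations \eqref{eq:test}, with $a_i=P(u^i,\xi)$ and with $Q_4(u),\dots,Q_r(u)$ as the $b_{e,j}$, hold at the chosen $(u,\xi)$ but are not all polynomial identities. They have degree at most $3d$, so this has probability at most $3dJ^r/q$.
\end{enumerate}
By \eqref{eq:param}, these probabilities sum to at most $4^{-k}$.

Suppose that none of the events occurs and that $\Lambda$ covers a view in $V_\pi(\omega)$. Since the first event fails, $g_i=Q_i\circ\ell_i$ with $Q_i\in\cL$ for all $i$. Since the second fails and $g_1(0)=g_2(0)=g_3(0)$, the polynomials $Q_1,Q_2,Q_3$ are one polynomial $P$. Since the third fails, \eqref{eq:test} holds identically.

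Set $\xi=0$ and let $u$ range over $\{0,1\}^{3m}$. The right-hand sides vanish, so $P(\cdot,0)$ is a Boolean assignment to the wires that respects all gates and has output $\pi$. Its input therefore contains a rung whose height has prefix $\pi$. This rung belongs to $W(\Lambda)$, contrary to the choice of $\pi$. This proves (c).

Finally, there are $q^{O(m^2)}$ views, so the sets $V_\pi(\omega)$ and the honest views can be computed within the stated time.\qed

\subsection{Proof of Corollary~\ref{cor:iid}}\label{app:iid}

For i.i.d.\ weights, play $U$ in the first round. In round $t+1$, play the output of Algorithm~\ref{alg:off} on $w^1,\dots,w^t$. Let $\bar f(X)=\E f(X,w^1)$, let $f^*$ be its minimum over feasible sets, and put
\[
D_t=\max_{X\subseteq U}\Bigl|\frac1t\sum_{i\le t}f(X,w^i)-\bar f(X)\Bigr|.
\]
Hoeffding's inequality and a union bound over the $2^n$ sets give $\E D_t=O(\sqrt{n/t})$. The approximation guarantee gives $\bar f(X^{t+1})\le\rho f^*+(1+\rho)D_t$. The best solution in hindsight has total loss at least $T(f^*-D_T)$. Summing over the rounds, the expected $\rho$-regret is $O(\rho\sqrt{nT})$.

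A linear objective $\sum_{e\in X}w(e)$ is the multi-instance objective of the $n$ vectors $w(e)\mathbf 1_{\{e\}}$, so Algorithm~\ref{alg:off} approximates it within $\rho$. By~\cite{KKL}, a polynomial time $\rho$-approximation algorithm for minimizing non-negative linear functions over a subset of $\{0,1\}^n$ yields a polynomial time learner with expected $\rho$-regret $\poly(n,\rho)\sqrt T$ for weights in $[0,1]^n$.\qed

\end{document}
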